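\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{enumitem,algpseudocode,algorithm,float}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\bOt}[1]{\widetilde{\mathcal O}(#1)}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}
\title{The quantum complexity of linear programs with constant sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of estimating, to additive error $\eps$, the value of a linear program of size $N$ whose data lie in $[-1,1]$ and have constant sparsity $s\geq4$.
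The program is promised to have optimal primal and dual solutions of $\ell_p$-norm at most $R$ and $\ell_q$-norm at most $r$.
Let $\gamma=Rr/\eps$ and $\theta=1/p+1/q-1$.
For $\theta>0$ we show that the worst-case quantum and deterministic query complexities are both $\min\{N,\gamma^{1/\theta}\}$, up to logarithmic factors.
For $\theta\leq0$ both are $N$, up to logarithmic factors, once $\gamma$ exceeds a fixed power of $\log N$.

The Euclidean case implies that the speed-up of quantum linear system solvers does not survive inequality constraints, even as a polynomial speed-up.
For a $4$-sparse matrix with condition number $\log^5N$, the least-squares residual of a basis vector can be estimated to constant error with $\bigO{\log^5N}$ quantum queries.
We prove that $\Omega(N/\log^{15}N)$ queries are needed if the solution must be non-negative.
When the matrix is given by a circuit and its condition number is polynomial, the non-negative problem is $\PSPACE$-complete.
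\end{abstract}

\section{Introduction}
A \emph{linear program} (LP) in standard form and its dual are
\begin{equation}\label{eq:LP}
 \max\{b^Ty : Ay\leq c,\ y\geq0\}\qquad\text{and}\qquad \min\{c^Tx : A^Tx\geq b,\ x\geq0\}.
\end{equation}
Here $A$ is an $n\times m$ matrix with $n,m\leq N$, and all entries of $A$, $b$ and $c$ lie in $[-1,1]$.
The LP is \emph{$s$-sparse} if $b$, $c$ and every row and column of $A$ have at most $s$ non-zero entries.
Fix $p,q\in[1,\infty]$.
We are given $R,r\geq1$ and promised that there are optimal solutions with $\nrm{y^*}_p\leq R$ and $\nrm{x^*}_q\leq r$.
The task is to estimate the optimal value $\opt$ to additive error $\eps\in(0,1]$.
Throughout we write
\[
 \gamma:=\frac{Rr}{\eps},\qquad \theta:=\frac1p+\frac1q-1,
\]
and we call $\gamma$ the \emph{scale parameter}.

The task amounts to finding the value of a zero-sum game.
The maximizer picks $y$ from $Y=\{y\geq0:\nrm{y}_p\leq1\}$, the minimizer picks $x$ from $X=\{x\geq0:\nrm{x}_q\leq1\}$, and the payoff is
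\begin{equation}\label{eq:game}
 L_A(x,y)=b^Ty/r+c^Tx/R-x^TAy .
\end{equation}
By the minimax theorem this game has a value $\val(A)$ for every matrix $A$.
Under the promise $(x^*/r,y^*/R)$ is a saddle point, so $\val(A)=\opt/(Rr)$, and we need $\val(A)$ to error $1/\gamma$.

For $p=q=1$, van Apeldoorn and Gily\'en~\cite{vAG} sped up the algorithm of Grigoriadis and Khachiyan~\cite{GK} and obtained quantum LP-solvers of cost $\bOt{\sqrt{N}\gamma^3}$ for dense LPs and $\bOt{\sqrt s\gamma^{3.5}}$ for sparse ones.
The dense bound has since been improved~\cite{BGJST,GJLW}.
The sparse bound is remarkable because the dimension enters only through logarithms.
However, $\ell_1$-bounds are restrictive: a Euclidean unit vector spread over $N$ coordinates has $\ell_1$-norm $\sqrt N$.

For linear \emph{equations}, Euclidean bounds suffice.
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} and its successors~\cite{GSLW} handle sparse, well-conditioned systems in time polylogarithmic in $N$, which classical algorithms cannot do~\cite{GL}.
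Attempts to use this in optimization have typically replaced inequalities by equations, as in~\cite{RML}, or paid for tomography in each iteration, as in quantum interior point methods~\cite{KP}.
Is there a quantum LP-solver whose cost is polynomial in $\log N$ and the \emph{Euclidean} scale parameter?
Failing that, is there one of cost $N^{0.99}\,\mathrm{poly}(\gamma)$?
For which norms do dimension-free solvers exist at all?

We answer the first two questions negatively and settle the third.
For every constant $s\geq4$ the worst-case query complexity is as follows, both for deterministic and for quantum algorithms (Theorem~\ref{thm:main}).
Here $C$ is a constant, $\gamma\geq C$, and $\widetilde\Theta$ hides powers of the logarithm of its argument.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
norms & scale parameter & number of queries\\
\hline
$\theta>0$ & any & $\widetilde\Theta(\min\{N,\gamma^{1/\theta}\})$\\
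$\theta=0$ & $\gamma\leq\log N$ & $2^{\Theta(\gamma)}$\\
$\theta=0$ & $\gamma\geq\log^CN$ & $\widetilde\Theta(N)$\\
$\theta<0$ & any & $\widetilde\Theta(N)$\\
\hline
\end{tabular}
\end{center}
So a quantum solver of cost $\mathrm{poly}(\gamma,\log N)$ exists exactly when $\theta>0$, and then a classical one exists too.
The upper bounds are in Section~\ref{sec:classical} and the lower bounds in Section~\ref{sec:quantum}.
In Section~\ref{subsec:succinct} we show that the Euclidean problem is $\PSPACE$-complete when the LP is given by circuits and $\gamma$ is polynomial.

In Section~\ref{sec:reduction} we transfer these results to least squares with the single extra requirement that the solution be non-negative.
For $4$-sparse matrices with polylogarithmic condition number, this requirement raises the quantum query complexity from $\mathrm{polylog}(N)$ to $N/\mathrm{polylog}(N)$.
Classical projected gradient descent is therefore optimal among quantum algorithms, up to logarithmic factors.
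The bound holds for a one-bit output, so it applies whether or not an algorithm uses tomography.

Our results concern the worst case at constant sparsity, and are consistent with speed-ups in $s$.
They also leave room for polynomial speed-ups in two places: for $\theta=0$ when $\gamma<\log^CN$, and in running time for $\theta>0$, where our query-optimal algorithm is not time-efficient.

Earlier quantum lower bounds for LPs and matrix games~\cite{vAGGdW,AG,LWCW} are built from search and majority functions, and do not address constant sparsity with a polylogarithmic scale parameter.
Nearly linear quantum lower bounds for convex optimization were recently proved by Childs~\cite{Childs} and Augustino et al.~\cite{ACF}, for evaluation or membership oracles and inverse-polynomial accuracy.
Binkowski~\cite{Bin} bounds the cost of particular interior point methods that use tomography.
The closest classical relative of our exponential bound is the $\Delta^{\Omega(1/\eps)}$ bound of Behnezhad, Roghani and Rubinstein~\cite{BRR} for estimating the matching number of $n$-vertex graphs of degree $\Delta\in[\log^4n,n^\eps]$.
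Locality of LPs is well studied in distributed computing~\cite{KMW}, also in the quantum setting~\cite{Balliu}, but the resource there is the number of rounds.
We credit the tools that we borrow where they are used.

\paragraph{Notation.}
Logarithms are binary, and $p'$ is the exponent with $1/p+1/p'=1$.
The vector $v_+$ is the positive part of $v$, the matrix $|A|$ is the entrywise absolute value of $A$, and $e_1$ is the first standard basis vector.
An $s$-sparse matrix with entries in $[-1,1]$ has norm at most $s$ as an operator on every $\ell_p$.
Hidden constants may depend on $p$ and $q$, and outside Section~\ref{sec:classical} also on $s$.

\paragraph{Computational model.}
A query names $b$, $c$, or a row or column of $A$, together with an index $k\leq s$.
It returns the position and value of the $k$-th non-zero entry, if there is one.
Quantum algorithms query in superposition and must succeed with probability $2/3$ on each input satisfying the promise.
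Classical running times count arithmetic operations, including comparisons and real powers.
An input is \emph{succinct} if queries are answered by a given Boolean circuit, with entries in fixed-point binary.
Completeness statements refer to promise problems.

\section{Classical algorithms}\label{sec:classical}
We begin with $\theta>0$, which forces $p,q<\infty$.
Algorithm~\ref{alg:main} imagines the most favourable matrix that agrees with what it has read.
It records which rows and columns the maximizer relies on in that matrix, and reads them once they have been relied on enough.
This is a weighted form of the classical argument that bounds decision tree depth by a product of certificate sizes~\cite{BdW}; see~\cite{JKK} for another weighted form.

\begin{algorithm}[H]
\caption{Optimistic completion}\label{alg:main}
\begin{algorithmic}
 \State Read $b$ and $c$. Set $u\gets0\in\R^n$, $v\gets0\in\R^m$ and $T\gets\lceil2(4s\gamma)^{1/\theta}\rceil$
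 \For{$t=1,\dots,T$}
  \State $A^{(t)}\gets$ an $s$-sparse matrix in $[-1,1]^{n\times m}$ of largest $\val$ that agrees with all lines read
  \State $y^{(t)}\gets$ an optimal strategy of the maximizer for $A^{(t)}$
  \State $v_j\gets v_j+(y^{(t)}_j)^p$ for all $j$, and $u_i\gets u_i+\sum_{j:A^{(t)}_{ij}\neq0}(y^{(t)}_j)^p$ for all $i$
  \State Read every unread row $i$ with $u_i\geq1$ and every unread column $j$ with $v_j\geq1$
 \EndFor
 \State \Return $Rr\cdot\val(A^{(T)})$
\end{algorithmic}
\end{algorithm}

A \emph{line} is a row or a column.
The matrix $A^{(t)}$ exists because the candidates form a non-empty compact set and $\val$ is continuous.

\begin{lemma}\label{lem:optimistic}
If $\theta>0$, then Algorithm~\ref{alg:main} estimates $\opt$ to error $\eps$ with $\bigO{s^2(4s\gamma)^{1/\theta}}$ queries.
\end{lemma}
\begin{proof}
An iteration adds at most $1$ to $\nrm{v}_1$ and at most $s$ to $\nrm{u}_1$.
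So at most $(s+1)T$ lines are read, at $s$ queries each.

The numbers $\val(A^{(t)})$ are non-increasing and at least $\val(A)$.
Suppose that the last one, and hence each one, exceeds $\val(A)+1/\gamma$.
Let $x\in X$ be optimal for the true matrix.
Then
\[
 x^T(A-A^{(t)})y^{(t)}=L_{A^{(t)}}(x,y^{(t)})-L_A(x,y^{(t)})>1/\gamma .
\]
Let $E_t$ be the set of positions where $A$ and $A^{(t)}$ differ, and put $\Phi_t=\sum_{(i,j)\in E_t}x_i^q(y^{(t)}_j)^p$.
Each line contains at most $2s$ positions of $E_t$.
In the identity
\[
 x_iy_j=(x_i^qy_j^p)^{\theta}\,(x_i^q)^{1-1/p}\,(y_j^p)^{1-1/q}
\]
the three outer exponents are non-negative and sum to $1$.
H\"older's inequality therefore gives
\[
 \frac1{2\gamma}<\sum_{(i,j)\in E_t}x_iy^{(t)}_j\leq\Phi_t^{\theta}(2s)^{1-\theta}.
\]
Hence $\Phi_t>2s(4s\gamma)^{-1/\theta}$ for every $t$, and $\sum_t\Phi_t>4s$.

We now bound this sum from above.
If $(i,j)\in E_t$, then row $i$ and column $j$ are unread when iteration $t$ starts.
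A counter grows by at most $1$ per iteration, so it gains at most $2$ in total over the iterations that start with its line unread.
Thus the terms with $A^{(t)}_{ij}\neq0$ contribute at most $2x_i^q$ for each row $i$, by the definition of $u_i$.
All other terms have $A_{ij}\neq0$, and each such position contributes at most $2x_i^q$, by the definition of $v_j$.
Altogether $\sum_t\Phi_t\leq2+2s\leq4s$, a contradiction.
\end{proof}

At the price of a larger exponent the running time can be made dimension-free as well.
We let both players use polynomial-potential regret minimization~\cite{CBL} on truncated payoff vectors.

\begin{lemma}\label{lem:time}
If $\theta>0$, then $\opt$ can be estimated to error $\eps$ deterministically in time $(2s\gamma)^{\bigO{1/\theta}}$.
\end{lemma}
\begin{proof}
Lowering both $1/p$ and $1/q$ by $\theta/4$ preserves the promise and halves $\theta$.
So assume $1<p,q<\infty$.
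We describe the maximizer; the minimizer is symmetric.

Her gain vector in round $t$ is $g_t=b/r-A^Tx_t$, and $\nrm{g_t}_q\leq2s$.
Let $\hat g_t$ keep only its $k$ entries of largest magnitude.
Each discarded entry has magnitude at most $2sk^{-1/q}$, and $1/q-1/p'=\theta$, so $\nrm{g_t-\hat g_t}_{p'}\leq2sk^{-\theta}$.
Put
\[
 G_t=\eta\sum_{\tau<t}\hat g_\tau,\qquad \Psi(G)=\nrm{(1,G_+)}_{p'},\qquad y_t=\bigl((G_t)_+/\Psi(G_t)\bigr)^{p'-1}\in Y,
\]
where the power is entrywise.
The space $\ell_{p'}$ is uniformly smooth of power type $\sigma=\min\{p',2\}$.
Thus, at a point of norm at least $1$, a step $h$ changes the norm by at most its linear term plus $\bigO{\nrm{h}_{p'}^\sigma}$.
Since $(G+h)_+\leq|G_++h|$ entrywise,
\[
 \Psi(G_{t+1})\leq\Psi(G_t)+\eta\,\hat g_t^Ty_t+\bigO{(2s\eta)^\sigma}.
\]
Take $\eta=T^{-1/\sigma}/(2s)$, sum over $T$ rounds, and use $\max_{y\in Y}G^Ty\leq\Psi(G)$.
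Her average regret for the true gains is then $\bigO{sT^{-1/\max\{p,2\}}+sk^{-\theta}}$.
As $\max\{p,q,2\}\leq2/\theta$, both players have average regret at most $1/\gamma$ for some $k,T=(2s\gamma)^{\bigO{1/\theta}}$.
The average of $L_A(x_t,y_t)$ is then within $1/\gamma$ of $\val(A)$.
All vectors involved have $\bigO{skT}$ non-zero entries, which gives the time bound.
\end{proof}

For $\theta=0$ the value is still determined locally, but by an exponentially large neighbourhood.

\begin{lemma}\label{lem:local}
If $\theta=0$, then $\opt$ can be estimated to error $\eps$ deterministically with $(2s)^{\bigO{s\gamma}}$ queries.
\end{lemma}
\begin{proof}
Join row $i$ to column $j$ when $A_{ij}\neq0$, and measure distance in this graph from the supports of $b$ and $c$.
Let $k=\lceil s\gamma\rceil$, and obtain $A'$ from $A$ by zeroing all lines at distance more than $k$.
We can read $A'$ within the stated bound, so it suffices to show $|\val(A')-\val(A)|\leq s/k$.

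Let $\chi=\max\{0,1-\mathrm{distance}/k\}$, and write $\chi x$ and $\chi y$ for entrywise products.
Let $y\in Y$ be optimal for $A$, and let $x\in X$ be arbitrary.
We have $A'(\chi y)=A(\chi y)$.
Moreover $\chi$ equals $1$ on the supports of $b$ and $c$, and changes by at most $1/k$ along an edge.
Since $q=p'$,
\[
 L_{A'}(x,\chi y)\geq L_A(\chi x,y)-x^T|A|y/k\geq\val(A)-s/k .
\]
Exchanging the players gives the other inequality.
\end{proof}

Finally we recall two facts about minimizing a convex function $f$ with $\beta$-Lipschitz gradient over $z\geq0$, starting from $0$~\cite{BT}.
After $k$ projected gradient steps of size $1/\beta$ we have $f(z_k)\leq f(z)+\beta\nrm{z}_2^2/(2k)$; the standard proof gives this for every $z\geq0$.
With acceleration the error is $\bigO{\beta\nrm{z^*}_2^2/k^2}$, where $z^*$ is a minimizer.

\begin{lemma}\label{lem:gradient}
If $p=q=2$, then $\opt$ can be estimated to error $\eps$ in time $\bigO{s^3\gamma^2N}$.
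For succinct LPs with integers $s,R,r,1/\eps$ given in unary, it can be estimated in polynomial space.
\end{lemma}
\begin{proof}
Let $\mu=\eps/r^2$ and $f(y)=b^Ty-\nrm{(Ay-c)_+}_2^2/(2\mu)$.
For $y\geq0$ we have $b^Ty\leq(x^*)^TAy\leq\opt+r\nrm{(Ay-c)_+}_2$, so $f(y)\leq\opt+\eps/2$.
Also $f(y^*)=\opt$, and $f$ is concave with $(s^2/\mu)$-Lipschitz gradient.
After $k=\lceil s^2\gamma^2\rceil$ steps of projected gradient ascent, $f(y_k)$ is therefore within $\eps$ of $\opt$.

A coordinate of an iterate is a piecewise linear function of $\bigO{s^2}$ coordinates of the previous one.
This gives the time bound.
In the succinct case we compute coordinates exactly, by a recursion of depth $k$.
The coordinates of an iterate have a common denominator, and bit lengths grow by a polynomial amount per step.
So each coordinate, and then the sum $f(y_k)$, is computable in polynomial space.
\end{proof}

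\section{Quantum lower bounds}\label{sec:quantum}
All our hard LPs compute the winning probability of one player in a game against nature~\cite{Pap}.
In the usual LP for such a game~\cite{Put}, the primal solution lists the probability of visiting each position and the dual solution lists the value of each position.
This gives bounds in $\ell_1$ and $\ell_\infty$.
We design games in which the current position is always well spread out.
A diagonal rescaling then gives good bounds in every pair of conjugate norms, including the Euclidean pair.

In our main game the player defends a claim about a secret.
Each round reduces the claim to one about a random share of that secret, as in the sum-check protocol~\cite{LFKN}.
If shares were split along a tree, the LP would be polynomially larger than the number of queries needed to find the secret.
We avoid this by reusing shares along an expander, and we let the input consist of offsets that reconcile their different uses.

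\subsection{Technical lemmas}\label{subsec:technical}
\begin{definition}[Register game]
A \emph{register game} is a sequence of $T\geq1$ steps acting on a bit string that is empty at the start and at the end.
Each step is one of the following.
\begin{itemize}[itemsep=0mm]
 \item \emph{Choose:} the player appends a bit of her choice.
 \item \emph{Toss:} a uniformly random bit is appended.
 \item \emph{Forget:} the last bit is deleted.
 \item \emph{Relabel:} a length-preserving partial injection is applied. If it is undefined, the player loses.
\end{itemize}
The player wins if she completes all steps.
\end{definition}

A \emph{check} is a Relabel step that is the identity on the strings with some property and undefined on the rest.
Let $V_t(z)$ be the optimal winning probability from string $z$ after $t$ steps, and let $\omega$ be the optimal winning probability from the start.
Fix an optimal strategy whose choices are functions of $(t,z)$.
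Let $\mu_t(z)$ be the probability that it reaches $z$ after $t$ steps.

A \emph{profile} of the game consists of integers $w_t,k_t\geq0$ such that
\begin{equation}\label{eq:profile}
 \max_z\mu_t(z)\leq2^{-w_t}\qquad\text{and}\qquad\sum_zV_t(z)\leq2^{w_t+k_t}.
\end{equation}
We also require that $w_0=w_T=0$, and that $w_t$ rises by $1$ at a Toss, drops by $0$ or $1$ at a Forget, and is otherwise unchanged.

\begin{lemma}[From games to LPs]\label{lem:LP}
Consider a register game with a profile, whose strings have length at most $\ell$, and let $\alpha\in[0,1]$.
There is a $4$-sparse LP with $\opt=\omega$ and $n,m\leq2(T+1)2^\ell$, in which $b$ and $c$ are basis vectors and $A$ has entries in $\{0,\pm1,-\frac12\}$.
It has optimal solutions made of blocks $y^*_t,x^*_t$, for $0\leq t\leq T$, with
\begin{equation}\label{eq:blocks}
 \nrm{y^*_t}_p\leq2^{(\alpha-1+1/p)w_t},\qquad \nrm{x^*_t}_q\leq2^{1+k_t/q}\,2^{(1/q-\alpha)w_t}.
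\end{equation}
If $\omega=1$ then $Ay^*=c$.
A query to the LP needs $\bigO1$ evaluations of the Relabel maps and their inverses.
\end{lemma}
\begin{proof}
There is a row for each position $(t,z)$ and a column for each move available in a position.
A position has two moves before a Choose step, none before an undefined Relabel, and one otherwise.
The final position has one move, called \emph{win}, with no successor.
The column of a move from $(t,z)$ has a $1$ in row $(t,z)$.
In row $(t+1,z')$ it has minus the probability that the move leads to $z'$.
Let $c$ indicate the initial position and let $b$ indicate the move win.
A column has at most three non-zero entries.
A row has at most two for outgoing moves and two for incoming ones.

Give weight $\mu_t(z)$ to the move that the fixed strategy makes in $(t,z)$.
This is primal feasible and has value $\omega$.
A constraint is slack only at a position without moves that is reached with positive probability, which cannot happen if $\omega=1$.
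The vector $(V_t(z))_{t,z}$ is dual feasible and also has value $\omega$.
So both are optimal.

Now let $\rho_t=2^{\lfloor\alpha w_t\rfloor}$.
Multiply the rows of time $t$ by $\rho_t$, and divide the columns of time $t$ by $\rho_t$.
As $\rho_0=\rho_T=1$, this gives an equivalent LP with the same $b$ and $c$, whose optimal solutions have blocks $\rho_t\mu_t$ and $V_t/\rho_t$.
The ratio $\rho_{t+1}/\rho_t$ is $1$ or $2$ at a Toss, where the probabilities are $\frac12$.
At all other steps it is $1$ or $\frac12$.
This gives the stated entries.
Finally, \eqref{eq:profile} implies $\nrm{\mu_t}_p\leq2^{-(1-1/p)w_t}$ and $\nrm{V_t}_q\leq2^{(w_t+k_t)/q}$, because $\nrm{\mu_t}_1\leq1$ and $\nrm{V_t}_\infty\leq1$.
\end{proof}

Unless stated otherwise we take $\alpha=1/q$.
By~\eqref{eq:blocks} the promise then holds with
\begin{equation}\label{eq:Rr}
 R=(T+1)^{1/p}\max_t2^{\theta w_t},\qquad r=2(T+1)^{1/q}\max_t2^{k_t/q}.
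\end{equation}

Next we describe the main game.
Let $\F$ be the field of size $Q=2^f$, and let $\mathcal P$ be the set of polynomials over $\F$ of degree at most $5$.

\begin{definition}[Network]
A \emph{network} with parameters $h\leq D$ has disjoint levels $0,\dots,D$, where level $d$ is a copy of $\F^{\min\{d,h\}}$.
Level $0$ consists of the \emph{root}, level $D$ consists of the \emph{leaves}, and all nodes that are not leaves are \emph{inner}.
An inner node $v$ of level $d$ has a child $v[i]$ in level $d+1$ for each $i\in\F$.
This child is $(v,i)$ if $d<h$, and $\pi_i(v)$ if $d\geq h$, where the $\pi_i$ are fixed permutations of $\F^h$.

Every node has a value $\sigma(v)\in\F$.
Every inner node has a rule $g_v\colon\mathcal P\to\F$, offsets $o(v,i)\in\F$ and a polynomial $P_v\in\mathcal P$, such that
\begin{equation}\label{eq:consistent}
 \sigma(v)=g_v(P_v)\qquad\text{and}\qquad\sigma(v[i])=P_v(i)-o(v,i)\quad\text{for all }i\in\F.
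\end{equation}
\end{definition}

\begin{lemma}[Defending a claim]\label{lem:claim}
For every network, $a_0\in\F$ and integer $w_*\geq0$ there is a register game with $T=\bigO{w_*+fD}$ and strings of length at most $w_*+f(h+8)$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0mm]
 \item $\omega=1$ if $\sigma(\mathrm{root})=a_0$, and $\omega\leq5D/Q$ otherwise.
 \item It has a profile, depending only on $f,h,D,w_*$, in which $w_t+k_t$ is the length of the string and $2^{k_t}\leq Q^7$. Each value below $w_*$ is taken by $w_t$ exactly twice, and $k_t=0$ at those times.
 \item Evaluating a Relabel map or its inverse needs field arithmetic and at most one use each of a rule, a leaf value, an offset and a permutation $\pi_i^{\pm1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
First toss $w_*$ dummy bits, which stay at the front of the string until the end.
Then let the player choose $a\in\F$, and check that $a=a_0$.
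At the start of round $d=0,\dots,D-1$ the rest of the string is a pair $(v,a)$ with $v$ in level $d$.
We read it as the claim $\sigma(v)=a$.
The round has four parts.
\begin{enumerate}[itemsep=0mm]
 \item The player chooses the $6f$ bits of some $P\in\mathcal P$, and we check that $g_v(P)=a$.
 \item We toss the $f$ bits of some $i\in\F$.
 \item We relabel $(v,a,P,i)$ as $(v[i],\,P(i)-o(v,i),\,a,\,P^+)$, followed by $i$ if $d\geq h$. Here $P^+$ lists the five non-constant coefficients of $P$.
 \item We forget everything after the first two components.
\end{enumerate}
The map in part 3 is a length-preserving bijection: its output determines $(v,i)$, and then $o(v,i)$ determines the constant coefficient of $P$.
After the last round we check the claim against the leaf value and forget the whole string.
The bounds on $T$ and on the length, and (iii), are immediate.

If a claim is true, then choosing $P=P_v$ passes the check and makes the next claim true, by~\eqref{eq:consistent}.
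If it is false, then any $P$ that passes the check differs from $P_v$.
The next claim is then true only if $P(i)=P_v(i)$, which has probability at most $5/Q$.
A union bound over the rounds gives (i).

For (ii), let $w_t$ count the bits of the string that belong to the dummy bits, to the current node or to $i$.
Let $k_t\leq7f$ count the other bits.
The second inequality of~\eqref{eq:profile} holds because there are only $2^{w_t+k_t}$ strings.
The $w_t$ counted bits depend only on the tosses.
They are uniformly distributed by induction, since $(v,i)\mapsto(\pi_i(v),i)$ is a bijection.
This gives the first inequality.
We have $w_t<w_*$ only while the dummy bits are being tossed or forgotten.
\end{proof}

We also need permutations that expand almost perfectly.
They exist by a standard counting argument.

\begin{lemma}[Expansion]\label{lem:expander}
Let $W=Q^h$ and $J=W/(100Q^4)$.
There are permutations $(\pi_i)_{i\in\F}$ of $\F^h$ such that $\bigl|\bigcup_i\pi_i(S)\bigr|\geq(Q-2)|S|$ whenever $|S|\leq J$.
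\end{lemma}
\begin{proof}
Choose the permutations independently and uniformly.
Fix $S$ of size $j\leq J$, and reveal the $Qj$ values $\pi_i(v)$ with $v\in S$ one at a time.
Each repeats an earlier value with conditional probability at most $Qj/(W-j)\leq2Qj/W$.
So the probability that some set of size $j$ has at least $2j$ repeats is at most
\[
 \binom Wj\binom{Qj}{2j}\left(\frac{2Qj}W\right)^{2j}\leq\left(\frac{\mathrm e^3Q^4j}W\right)^j\leq4^{-j}.
\]
The sum over $j\geq1$ is less than $1$.
\end{proof}

\subsection{Matrices given by oracles}\label{subsec:oracle}
Use the permutations of Lemma~\ref{lem:expander} and set $D=fh+1$.
Give every leaf the value $0$.
Give every inner node the rule $g_v=\lead$, where $\lead(P)$ is the coefficient of degree $5$ of $P$.
Choose the polynomials $P_v$ independently and uniformly from $\mathcal P$, and define the inner values and the offsets by~\eqref{eq:consistent}.
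We call the result the \emph{random network}.
In it, each inner value is shared among the children as in Shamir's scheme~\cite{Sha79}.
The next proof is a unique-neighbour argument of the kind used for expander codes~\cite{SS} and for lower bounds in property testing~\cite{BOT}.

\begin{lemma}[The root value is hidden]\label{lem:hiding}
In the random network, $\sigma(\mathrm{root})$ is uniform and independent of any set of at most $J$ offsets.
\end{lemma}
\begin{proof}
The root value and the offsets are linear forms in the uniformly random vector $(P_v)_v$.
So it suffices to rule out an identity of linear forms
\[
 \sigma(\mathrm{root})=\sum_{v,i}\lambda(v,i)\,o(v,i)
\]
with at most $J$ non-zero coefficients.
Suppose there is one.
Put $\nu(\mathrm{root})=1$, and put $\nu(u)=\sum_{(v,i):v[i]=u}\lambda(v,i)$ for the other inner nodes.
Comparing the terms that involve $P_u$ gives
\begin{equation}\label{eq:local}
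 \sum_{i\in\F}\lambda(u,i)P(i)=\nu(u)\,\lead(P)\qquad\text{for all inner }u\text{ and all }P\in\mathcal P.
\end{equation}
Call an inner node $u$ \emph{active} if $\lambda(u,\cdot)\neq0$.
By~\eqref{eq:local}, $u$ is active whenever $\nu(u)\neq0$.
Moreover, an active node has at least six non-zero coefficients.
Otherwise some $P$ of degree at most $4$ would equal $1$ at one point of the support of $\lambda(u,\cdot)$ and $0$ at the others, contradicting~\eqref{eq:local}.

Let $S_d$ be the set of active nodes in level $d$, so $|S_0|=1$ and $|S_d|\leq J$.
Fix $d\leq D-2$ and let $E$ be the set of pairs $(v,i)$ with $v\in S_d$ and $\lambda(v,i)\neq0$.
Then $|E|\geq6|S_d|$.
The $Q|S_d|$ pairs in $S_d\times\F$ lead to at least $(Q-2)|S_d|$ distinct children.
This is trivial for $d<h$ and is Lemma~\ref{lem:expander} for $d\geq h$.
Removing a pair removes at most one child, so the pairs in $E$ lead to at least $|E|-2|S_d|$ children.

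Say that $n_1$ of these children come from exactly one pair of $E$, and $n_2$ from several.
Then $n_1+n_2\geq|E|-2|S_d|$ and $n_1+2n_2\leq|E|$, so
\[
 n_1\geq|E|-4|S_d|\geq2|S_d|.
\]
Each of these $n_1$ children is inner and has $\nu\neq0$, so it is active.
Hence $|S_{d+1}|\geq2|S_d|$, and $|S_{D-1}|\geq2^{fh}=W>J$, a contradiction.
\end{proof}

\begin{lemma}[A nearly linear bound]\label{lem:linear}
Let $N$ be large, $w_*=\bigO{\log\log N}$ and $\alpha\in[0,1]$.
There is a family of games from Lemma~\ref{lem:claim} with $Q=\bigO{\log N}$ and $T=\bigO{\log N\log\log N}$ whose LPs have $n,m\leq N$, and for which distinguishing $\opt=1$ from $\opt\leq\frac12$ takes $\Omega(2^{-w_*}N/\log^{15}N)$ quantum queries.
\end{lemma}
\begin{proof}
Let $Q$ be the least power of two that is at least $20\log N$.
Let $h$ be the largest integer with $2^{w_*}Q^{h+8}\log^2N\leq N$.
Then $D=fh+1\leq2\log N$, so $5D/Q\leq\frac12$ and $T$ is as stated.
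Since $2(T+1)\leq\log^2N$ for large $N$, we have $n,m\leq N$.
By the maximality of $h$ we have $J=\Omega(2^{-w_*}N/\log^{15}N)$.

Apply Lemmas~\ref{lem:claim} and~\ref{lem:LP} to the random network with $a_0=0$.
The LP depends only on the offsets, and a query to it can be simulated with $\bigO1$ queries to them.
So an algorithm for the LP yields one that decides from the offsets whether $\sigma(\mathrm{root})=0$.
If the latter makes $k$ quantum queries, its acceptance probability is a sum of functions that each depend on at most $2k$ offsets~\cite{BBCMW}.
If $2k\leq J$, then by Lemma~\ref{lem:hiding} this probability has the same expectation given $\sigma(\mathrm{root})=0$ as given $\sigma(\mathrm{root})=1$.
Hence $k>J/2$.
\end{proof}

In this family the offsets only permute entries of the matrix, and the norm of every line is independent of them.
So the bound also holds for algorithms that are given the usual quantum-accessible trees of partial sums of squared entries, and for algorithms that access $A/4$ through an arbitrary block-encoding.
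Both kinds of access can be provided with $\bigO1$ queries per use.

To get the right exponent for small $\gamma$ we use a shorter game.
It relies on the collision lower bound: deciding whether $\varphi\colon\{0,1\}^l\to\{0,1\}^l$ is one-to-one or two-to-one takes $\Omega(2^{l/3})$ quantum queries~\cite{AS,Kut}.

\begin{lemma}[An exponential bound]\label{lem:collision}
Let $\theta=0$.
For every $l\geq1$ there is a family of LPs from Lemma~\ref{lem:LP} with $n,m\leq2^{\bigO l}$ and $Rr=\bigO l$, for which distinguishing $\opt=1$ from $\opt=\frac12$ takes $\Omega(2^{l/3})$ quantum queries.
\end{lemma}
\begin{proof}
Toss $u\in\{0,1\}^l$, let the player choose $v\in\{0,1\}^l$, and relabel $(u,v)$ as $(v,u\oplus\varphi(v))$.
Then, $l$ times, check that the last bit is $0$ and forget it.
Finally forget $v$.
The player wins exactly when $\varphi(v)=u$.
So $\omega=1$ if $\varphi$ is one-to-one, and $\omega=\frac12$ if it is two-to-one.
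A query to the LP costs $\bigO1$ queries to $\varphi$.

Let $w_t$ be the length of the string during the first $l$ and last $l$ steps, and let $w_t=l$ in between.
Let $k_t=1$.
We verify~\eqref{eq:profile}.
In the middle part a reachable string determines $u$, because the forgotten bits were $0$.
Hence $\mu_t\leq2^{-l}$ there.
The bound on $\mu_t$ is clear for the first $l$ steps, and follows for the last $l$ steps by summing over extensions.
In the middle part a string with $V_t\neq0$ agrees, except possibly in its last bit, with the string reached by the play $(u,v)=(\varphi(v),v)$ for some $v$.
There are at most $2^{l+1}$ such strings.
At all other times there are only $2^{w_t}$ strings.
As $T=\bigO l$, \eqref{eq:Rr} gives $Rr=\bigO l$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $s\geq4$ and $p,q\in[1,\infty]$.
There is a constant $C$ such that the following holds for $N,\gamma\geq C$.
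The worst-case deterministic and quantum query complexities of estimating $\opt$, for $s$-sparse LPs with $n,m\leq N$ and scale parameter at most $\gamma$, both lie between
\begin{enumerate}[label=(\roman*),itemsep=0mm]
 \item $N_0/\log^CN_0$ and $CN_0$, where $N_0=\min\{N,\gamma^{1/\theta}\}$, if $\theta>0$;
 \item $2^{\gamma/C}$ and $2^{C\gamma}$, if $\theta=0$ and $\gamma\leq\log N$;
 \item $N/\log^CN$ and $CN$, if $\theta=0$ and $\gamma\geq\log^CN$;
 \item $N/\log^CN$ and $CN$, if $\theta<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:optimistic}, Lemma~\ref{lem:local}, or reading the whole input.
For the lower bounds we take $\eps=1/5$, which separates $\opt=1$ from $\opt\leq\frac12$.

Let $\theta\geq0$, and apply Lemma~\ref{lem:linear} with size $N'$ and $w_*=0$.
Since $2^{w_t}\leq N'$ and $2^{k_t}\leq Q^7$, \eqref{eq:Rr} gives $Rr=\bigO{(N')^\theta\log^{10}N'}$.
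Taking $N'=N$ proves (iii).
For $\theta>0$, taking $N'=\lfloor N_0/(\log N_0)^{11/\theta}\rfloor$ makes the scale parameter at most $N_0^\theta\leq\gamma$, which proves (i).
For (ii) use Lemma~\ref{lem:collision} with $l=\lfloor\delta\gamma\rfloor$ for a small constant $\delta>0$.

For (iv) apply Lemma~\ref{lem:linear} with $w_*=\lceil(20/|\theta|)\log\log N\rceil$ and $\alpha=(1/q+1-1/p)/2$.
By~\eqref{eq:blocks}, both blocks of time $t$ have norm at most $2^{1+k_t-|\theta|w_t/2}$.
The triangle inequality and Lemma~\ref{lem:claim}(ii) then bound both $\nrm{y^*}_p$ and $\nrm{x^*}_q$ by
\[
 4\sum_{w\geq0}2^{-|\theta|w/2}+\frac{2(T+1)Q^7}{\log^{10}N}=\bigO1 .
\]
So the scale parameter is bounded by a constant.
\end{proof}

\subsection{Matrices given by circuits}\label{subsec:succinct}
For $(p,q)=(1,\infty)$ the hardness below is a form of the classical hardness of games against nature~\cite{Pap,Sha92}.
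It extends to other norms because, over a small field, a message in the proof of $\mathsf{IP}=\PSPACE$ can be made only logarithmically long.

\begin{theorem}\label{thm:pspace}
Let $\theta\leq0$.
Given a succinct $4$-sparse LP, with integers $R$ and $r$ in unary, it is $\PSPACE$-hard to decide whether $\opt\geq1$ or $\opt\leq\frac12$.
For $p=q=2$ the problem is $\PSPACE$-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:gradient}.
For hardness take a quantified CNF formula $\mathsf Q_1Z_1\cdots\mathsf Q_lZ_l\,\psi$.
We may assume that each variable occurs at most three times in $\psi$.
To arrange this, replace the occurrences of a variable $Z$ by new variables $Z^1,\dots,Z^k$, quantified existentially and innermost, and add the cycle of implications $Z\to Z^1\to\dots\to Z^k\to Z$.

We follow Shen's version~\cite{Shen} of Shamir's proof~\cite{Sha92}.
Write a clause as $1-\prod(1-\text{literal})$ and multiply the clauses.
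This gives a polynomial of degree at most $3$ in each variable that agrees with $\psi$ on Boolean inputs.
For a polynomial $F$, let $F^0$ and $F^1$ be its restrictions to $Z_j=0$ and $Z_j=1$, and define
\[
 \forall_jF=F^0F^1,\qquad\exists_jF=1-(1-F^0)(1-F^1),\qquad\mathsf L_jF=(1-Z_j)F^0+Z_jF^1 .
\]
Let $O_1,\dots,O_D$ be the sequence $\mathsf Q_1,\mathsf L_1,\mathsf Q_2,\mathsf L_1,\mathsf L_2,\dots,\mathsf Q_l,\mathsf L_1,\dots,\mathsf L_l$.
We work over the smallest field $\F$ of characteristic two with $Q\geq10D$.
Let $F_D$ be the polynomial for $\psi$, and let $F_d=O_{d+1}F_{d+1}$.
Quantifiers are applied only to multilinear polynomials, so each $F_d$ has degree at most $3$ in each variable.
The constant $F_0$ is the truth value of the formula.

Define a network with $h=D$ and all offsets zero.
Give the root the point $\xi(\mathrm{root})=0\in\F^l$.
If $v$ is in level $d$ and $O_{d+1}$ acts on $Z_j$, let $\xi(v[i])$ be $\xi(v)$ with coordinate $j$ replaced by $i$.
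Put $\sigma(v)=F_d(\xi(v))$ on level $d$, and $P_v(i)=F_{d+1}(\xi(v[i]))$ for inner $v$.
According to the type of $O_{d+1}$, let $g_v(P)$ be
\[
 P(0)P(1),\qquad1-(1-P(0))(1-P(1)),\qquad\text{or}\qquad(1-\xi(v)_j)P(0)+\xi(v)_jP(1).
\]
Then~\eqref{eq:consistent} holds, and the rules and leaf values are computable in polynomial time.
Lemmas~\ref{lem:claim} and~\ref{lem:LP}, with $a_0=1$ and $w_*=0$, give a succinct LP.
Its value is $1$ if the formula is true and at most $\frac12$ if it is false.
Since $\theta\leq0$ and $T$ and $Q$ are polynomial in $l$, so are the bounds $R$ and $r$ in~\eqref{eq:Rr}.
\end{proof}

\section{Reduction to non-negative least squares}\label{sec:reduction}
We now compare inequalities directly with equations.
Let $M$ be a $4$-sparse matrix with at most $N$ rows, full column rank, and all singular values in $[1/\kappa,1]$.
The problem $\mathrm{NNLS}(N,\kappa)$ is to decide whether the residual
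\[
 \min_{z\geq0}\nrm{Mz-e_1}_2
\]
is at most $0.1$ or at least $0.9$.
Without the constraint $z\geq0$ the squared residual is $1-\nrm{\Pi e_1}_2^2$, where $\Pi$ projects onto the column space of $M$.
Singular value thresholding implements $\Pi$ to constant precision with $\bigO\kappa$ queries~\cite{GSLW}.
So the unconstrained problem takes $\bigO\kappa$ quantum queries, and its succinct version with $\kappa$ in unary is in $\mathsf{BQP}$.

We start from an LP of Lemma~\ref{lem:LP} with $p=q=2$ and with $\omega=1$ or $\omega\leq\frac12$.
We round $R$ and $r$ up to powers of two.
The reduction has two steps.

\paragraph{Make the constraints homogeneous.}
Let $B=A-cb^T$, which sends the winning move back to the initial position.
The rows of $B$ are $4$-sparse, its columns are $3$-sparse, and the column of the winning move is $2$-sparse.
If $\omega=1$, then $By^*=0$ and $b^Ty^*=1$.
If $\omega\leq\frac12$, then every $z\geq0$ satisfies
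\begin{equation}\label{eq:farkas}
 r\nrm{Bz}_2\geq(x^*)^TAz-(c^Tx^*)(b^Tz)\geq(1-\omega)\,b^Tz\geq b^Tz/2 .
\end{equation}

\paragraph{Penalize and regularize.}
Let $\Lambda=32r$ and $\lambda=1/(16R)$, and define
\[
 M_0=\begin{pmatrix}b^T\\ \Lambda B\\ \lambda I\end{pmatrix},\qquad M=\frac{M_0}{256r}.
\]

\begin{lemma}\label{lem:reduction}
The matrix $M$ is $4$-sparse and its singular values lie in $[1/(4096Rr),1]$.
Its residual is at most $0.1$ if $\omega=1$, and at least $0.9$ if $\omega\leq\frac12$.
\end{lemma}
\begin{proof}
Sparsity follows from that of $B$.
The singular values of $M_0$ lie between $\lambda$ and $1+4\Lambda+\lambda\leq256r$.
Scaling the matrix does not change the residual, so we work with $M_0$.
If $\omega=1$, then $z=y^*$ has residual at most $\lambda R=1/16$.
If $\omega\leq\frac12$, let $z\geq0$ and $\tau=b^Tz$.
By~\eqref{eq:farkas} the squared residual of $z$ is at least $(1-\tau)^2+256\tau^2\geq256/257$.
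\end{proof}

\begin{theorem}\label{thm:nnls}
There is a constant $C$ such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
 \item $\mathrm{NNLS}(N,\log^5N)$ requires $\Omega(N/\log^{15}N)$ quantum queries. It can be solved deterministically in time $\bigO{N\log^5N}$.
 \item For $C\leq\kappa\leq\log N$, the quantum and deterministic query complexities of $\mathrm{NNLS}(N,\kappa)$ are both $2^{\Theta(\kappa)}$.
 \item For succinct $M$, with $\kappa$ in unary, the problem is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
A query to $M$ costs $\bigO1$ queries to the LP.
So the lower bounds follow by applying Lemma~\ref{lem:reduction} to the LPs of Lemma~\ref{lem:linear}, Lemma~\ref{lem:collision} and Theorem~\ref{thm:pspace} respectively.
For (i) we use size $\lfloor N/3\rfloor$ and $w_*=0$.
Then~\eqref{eq:Rr} gives $Rr=\bigO{TQ^{3.5}}=o(\log^5N)$.
For (ii) we take $l$ to be a small constant times $\kappa$.

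For the upper bounds, note that $Mz^*$ is the projection of $e_1$ onto a convex cone.
Hence $\nrm{Mz^*}_2\leq1$ and $\nrm{z^*}_2\leq\kappa$.
So $\bigO\kappa$ accelerated projected gradient steps minimize $\nrm{Mz-e_1}_2^2$ to constant error.
Each step takes time $\bigO N$, which gives (i).
The steps involve only lines within distance $\bigO\kappa$ of the first row, which gives (ii).
For (iii), evaluate $\bigO{\kappa^2}$ unaccelerated steps recursively, as in Lemma~\ref{lem:gradient}.
\end{proof}

The lower bound in (i) also applies to preparing the solution as a quantum state, the output format of~\cite{HHL}, if we allow a condition number of $\log^6N$ and a right-hand side with two non-zero entries.
To see this, take $\Lambda=2^{19}Rr$ in $M_0$.
Add a variable $z_0\geq0$ with its own row, contributing $(z_0-2^{-7})^2$ to the squared residual.
The condition number is now $\bigO{R^2r}=o(\log^6N)$, and the minimizer has the form $(2^{-7},z^*)$.
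If $\omega=1$, then $\nrm{z^*}_2\geq b^Tz^*\geq15/16$.
If $\omega\leq\frac12$, put $\tau=b^Tz^*$.
Comparing $z^*$ with $0$ and using~\eqref{eq:farkas} gives
\[
 \lambda^2\nrm{z^*}_2^2\leq2\tau-\frac{\Lambda^2\tau^2}{4r^2}\leq\frac{4r^2}{\Lambda^2},
\]
so $\nrm{z^*}_2\leq2^{-14}$.
Measuring the normalized minimizer therefore returns the coordinate $z_0$ with probability below $0.01$ in the first case and above $0.99$ in the second.
Hence preparing one copy of it to trace distance $1/4$ takes $\Omega(N/\log^{15}N)$ quantum queries.

\end{document}
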